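# Tight Bounds on the Number of Flips in Super-Match Schedules for the Traveling Tournament Problem with Maximum Trip Length Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Traveling Tournament Problem with maximum trip length two (TTP-2) on $n$ teams, with $n$ divisible by four, Chatterjee and Roy assemble a schedule from three types of super-matches. They ask for as few Type-2 super-matches, or *flips*, as possible. Their schedules use about $\frac n8\lceil\log_2\frac n4\rceil$ flips, and a schedule of Zhao and Xiao uses $\frac n2-3$. We prove that the minimum over all schedules of this form is $\frac n4$ or $\frac n4+1$ for $n\ge12$, and exactly $\frac n4+1$ for $n\ge1784$. The construction is explicit. For metric distances it gives the approximation factor $1+\frac2n+\frac8{n(n-2)}$, compared with the published $1+\frac3n-O(n^{-2})$.

## 1 Introduction

In a double round-robin tournament every team visits every other team once. If an away tour has at most two games, it is natural to group the teams into pairs of neighbours and let a visitor take in a whole pair on one tour. Two pairs then play their eight mutual games in a four-day *super-match*, one pair travelling first and the other hosting first.

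A pair that travels first ends at home twice, so it must travel first again in its next super-match. Two such pairs could never meet. The remedy is a more expensive super-match, the *flip*, after which the two pairs exchange roles. This paper studies how many flips a tournament needs.

### 1.1 Problem Definition

**TTP-2.** We are given $n$ teams and metric distances between their homes. Every team plays one game on each of $2(n-1)$ days, starting and finishing the season at home. The total distance travelled is to be minimized subject to the following constraints.

- **Constraint 1:** Every team hosts every other team exactly once.
- **Constraint 2:** The two games between the same teams are not on consecutive days.
- **Constraint 3:** A team moves directly from each venue to its next venue.
- **Constraint 4:** No team has three consecutive home games or three consecutive away games.

Throughout, $n\ge12$ and $n$ is divisible by $4$.

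### 1.2 Previous Work

TTP-2 goes back to Campbell and Chen [1], and the general problem to Easton, Nemhauser and Trick [4]. A recent survey is [7]. For $4\mid n$, Thielen and Westphal [6] obtained the factor $1+\frac{16}n$, and Xiao and Kou [8] obtained $1+\frac2n+\frac2{n-2}$.

Chatterjee and Roy [2] identified the number of flips as the quantity left to optimize in their design. They give a schedule with about $\frac n8\lceil\log_2\frac n4\rceil$ flips. Zhao and Xiao [9], who call flips *left super-games*, use $\frac n2-3$ of them and also propose reducing their number. In [10] they add a fourth type of block and prove the factor $1+\frac3n-\frac{10}{n(n-2)}$, with $18$ in place of $10$ when $8\mid n$. We know of no better published factor for all $n$ divisible by $4$, and of no published lower bound on the number of flips.

We borrow several ideas. The identity in Section 2.2 adapts de Werra's count of breaks [3]. Bounding the games inside a set of teams by its smaller side in each round is due to Miyashiro, Iwasaki and Matsui [5]. Our construction starts from the reflections of a polygon, as the circle method does, and enlarges the schedule in the manner of the prolongation of a Latin square. The six-day block and the averaging argument in Theorem 6.6 come from [9, 10].

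### 1.3 Our Result

Let $\Phi(n)$ be the least number of flips in a super-match schedule (Definition 2.2). We prove
$$\frac n4\le\Phi(n)\le\frac n4+1\quad(n\ge12),\qquad\qquad \Phi(n)=\frac n4+1\quad(n\ge1784).$$
The second statement needs some threshold, because $\Phi(n)=n/4$ for $n=12,16,20$. For small leagues the flip counts compare as follows.

| $n$ | 12 | 16 | 20 | 24 | 28 | 32 |
|---|---|---|---|---|---|---|
| Chatterjee and Roy [2] | 3 | 4 | 7 | 9 | 11 | 12 |
| Zhao and Xiao [9] | 3 | 5 | 7 | 9 | 11 | 13 |
| Upper bound here | 3 | 4 | 5 | 7 | 8 | 9 |
| Lower bound here | 3 | 4 | 5 | 6 | 7 | 8 |

As a consequence, we approximate TTP-2 with $4\mid n$ within $1+\frac2n+\frac8{n(n-2)}$. For $n\ge28$ this is below the factors quoted above.

## 2 Preliminaries

### 2.1 Definitions and Notations

The teams are split into $m=n/2$ *pairs*. Put $T=m-1$, which is odd. All intervals consist of integers. We write $u\to v$ for a game of $u$ at the home of $v$, and A and H for away and home games.

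**Definition 2.1 (Super-match).** A super-match is played by a pair $\{X_1,X_2\}$ in *role* $+$ and a pair $\{Y_1,Y_2\}$ in *role* $-$. It has one of three types.

| Day | Type-1 | Type-2 (flip) | Type-3 |
|---|---|---|---|
| 1 | $X_1\to Y_1,\ X_2\to Y_2$ | $X_1\to Y_1,\ X_2\to Y_2$ | $X_1\to Y_1,\ X_2\to Y_2$ |
| 2 | $X_1\to Y_2,\ X_2\to Y_1$ | $Y_1\to X_2,\ Y_2\to X_1$ | $X_2\to X_1,\ Y_2\to Y_1$ |
| 3 | $Y_1\to X_1,\ Y_2\to X_2$ | $Y_1\to X_1,\ Y_2\to X_2$ | $X_1\to Y_2,\ Y_1\to X_2$ |
| 4 | $Y_1\to X_2,\ Y_2\to X_1$ | $X_1\to Y_2,\ X_2\to Y_1$ | $Y_1\to X_1,\ Y_2\to X_2$ |
| 5 | | | $Y_2\to X_1,\ X_2\to Y_1$ |
| 6 | | | $X_1\to X_2,\ Y_1\to Y_2$ |

The Type-3 block shown follows [9]; the one in [2] orders its games differently. In both, the two $X$-teams start away, one $X$-team starts with AA, and one $Y$-team starts with HH. Our bounds on $\Phi$ use only these properties, so they hold for either block.

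**Definition 2.2 (Super-match schedule).** A super-match schedule is a feasible TTP-2 schedule made of $T$ consecutive *levels*. Each pair plays one super-match per level, and any two pairs meet in exactly one level. The last level consists of Type-3 super-matches. All other super-matches are of Type-1 or Type-2.

**Lemma 2.3.** *In a super-match schedule, a pair keeps its role after a Type-1 super-match. It changes its role after a flip, except possibly when its next super-match is also a flip. Conversely, suppose levels are arranged as in Definition 2.2 and every pair changes its role exactly after its flips. Then the schedule is feasible and no away tour spans two levels.*

**Proof.** Consider role $+$; role $-$ is symmetric. Type-1 ends with HH, and every team in role $-$ starts with H, so the role must be kept. A flip ends with A, and in role $+$ both Type-1 and Type-3 have a team starting with AA. So the role must change if one of these types follows.

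For the converse, every team switches between home and away at each boundary between levels. It also faces a new pair there. Within each block the constraints hold by inspection. ∎

### 2.2 Two Simple Lower Bounds

Let $W$ be the sum of all $\binom n2$ distances, and let $W_M$ be the weight of a minimum perfect matching of the teams. Every TTP-2 schedule has length at least
$$LB=2W+nW_M$$
(see [1, 10]). If the pairs are the edges of this matching, then $LB$ is the total length when each team visits its partner on one tour and each other pair on one tour.

For flips, call a pair *still*, *simple* or *exceptional* if it plays no flip, one flip or at least two flips, respectively. Still and simple pairs are *regular*. Two still pairs with the same role cannot meet, so the number $z$ of still pairs is at most $2$. If pair $v$ plays $f(v)$ flips and the schedule has $F$ flips, then
$$2F=m-z+\sum_{v\text{ exceptional}}\bigl(f(v)-1\bigr).\tag{1}$$
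In particular $F\ge\frac n4-1$.

## 3 Design of Schedule

Write $m=2h+4$. Four pairs $a,b,c,d$ are *hubs*. The others are *ring pairs*, named by integers modulo $2h$. Put $\bar x=x+h$. We assume $h=5$ or $h\ge7$. The remaining sizes, $n=12,16,20,24,32$, are in Appendix A.

**The ring.** We begin with *base levels* $t=1,\dots,2h$ on the ring pairs. In base level $t$ the pairs in role $+$ are
$$Z_t=\Bigl\{x:\ \tfrac{t-h}2\le x<\tfrac{t+h}2\Bigr\}.$$
A *cell* is a point $(x,y)\in\mathbb Z^2$ with $|x-y|<h$ and $1\le x+y\le 2h$. It has *row* $x$ and *column* $y$, and it denotes the super-match of $x$ in role $+$ against $\bar y$ in role $-$.

Base level $t$ consists of all cells with $x+y=t$. If $t\equiv h\pmod2$, it also contains a *ring flip* between $\frac{t-h}2$ and $\frac{t+h}2$.

The pairs $x$ and $\bar x$ meet twice here, in their flip and in a *diagonal* cell. We will delete the diagonal cells and move three sets of cells $P_1,P_2,P_3$ into three extra levels $E_1,E_2,E_3$. The hubs fill the places left free.

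**The hubs.** Each hub plays two flips. It is in *phase* $j$ during a level if it has completed $j-1$ flips before that level. In phases 1 and 3, hubs $a,b$ have role $-$ and hubs $c,d$ have role $+$. In phase 2 these roles are reversed.

**The moved cells.** Let
$$\langle x,y;\ell\rangle=\{(x+i,y+i):0\le i<\ell\}.$$
This *strip* has one cell in each of the base levels $x+y,\ x+y+2,\dots,\ x+y+2\ell-2$. Table 1 gives the sets $P_j$, two parameters $p,q$, and the base levels in which the hubs meet each other. A star marks a flip.

**Table 1.**

| | $h=3w+2,\ w\ge1$ | $h=3w+1,\ w\ge2$ | $h=3w,\ w\ge3$ |
|---|---|---|---|
| $p,\ q$ | $w,\ 2w+1$ | $w,\ 2w+1$ | $w,\ 2w$ |
| $P_1$ | $\langle1-w,w;w\rangle$ | $\langle1-w,w;w\rangle$ | $\langle1-w,w+1;w-1\rangle$ |
| | $\langle1,0;w\rangle$ | $\langle1,0;w\rangle$ | $\langle0,1;w-1\rangle$ |
| | $\langle w+2,-w;w\rangle$ | $\langle w+1,1-w;w-1\rangle$ | $\langle w,1-w;w\rangle$ |
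| $P_2$ | $\langle1,2w+1;w\rangle$ | $\langle2,2w+2;w-1\rangle$ | $(1,2w-1)$ and $\langle2,2w+2;w-1\rangle$ |
| | $\langle w+2,w+1;w\rangle$ | $\langle w+1,w+2;w\rangle$ | $\langle w+3,w;w-1\rangle$ |
| | $\langle2w+2,1;w\rangle$ | $\langle2w+2,1;w\rangle$ | $\langle2w+2,1;w-1\rangle$ |
| $P_3$ | $\langle w+2,3w+3;w\rangle$ | $\langle w+1,3w+2;w\rangle$ | $\langle w+1,3w+1;w\rangle$ |
| | $\langle2w+2,2w+3;w\rangle$ | $\langle2w+3,2w+1;w\rangle$ | $\langle2w+1,2w+2;w-1\rangle$ |
| | $\langle3w+3,w+3;w\rangle$ | $\langle3w+3,w+2;w-1\rangle$ | $\langle3w+2,w+1;w-1\rangle$ |
| $ac^*$ | $4w+2$ | $2w$ | $2w-1$ |
| $ab,\ cd$ | $4w+3$ | $2w+1$ | $2w+1$ |
| $bd^*$ | $4w+4$ | $2w+2$ | $2w+2$ |
| $ad^*$ | $2w+1$ | $4w+2$ | $4w+1$ |
| $bc^*$ | $2w+1$ | $4w+3$ | $4w+1$ |

From $p$ and $q$ define
$$\begin{aligned}
S_1&=[1,p], & I_1&=[q-h+1,q], & t_1&=2q-h+1,\\
S_2&=[p+1,q], & I_2&=[1,h], & t_2&=h+1,\\
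S_3&=[q+1,h], & I_3&=[p+1,p+h], & t_3&=2p+h+2.
\end{aligned}$$
Then $Z_{t_j}=I_j$. Finally, let $Q_j=P_j\cup\{(x,x):x\in S_j\}$.

## 4 Our Algorithm

**Algorithm 1.**

1. Form the base levels and add the super-matches between hubs from Table 1.
2. For $j=1,2,3$, remove the cells of $Q_j$ from the base levels. Insert a level $E_j$ containing the cells of $P_j$ immediately before base level $t_j$. In $E_j$ the ring pairs in role $+$ are those of $I_j$.
3. Give a ring pair a *vacancy of phase $j$* in every base level where it lost a cell of $Q_j$. Also give it one in $E_j$ if it has no opponent there.
4. Call a level together with a phase a *slot*. Build two bipartite graphs $G_{ab}$ and $G_{cd}$ between ring pairs and slots. A vacancy of phase $j$ is an edge of $G_{ab}$ if the ring pair's role is opposite to the role of $a,b$ in phase $j$. Otherwise it is an edge of $G_{cd}$.
5. Properly colour the edges of $G_{ab}$ with $a,b$ and the edges of $G_{cd}$ with $c,d$. At a slot of degree one, use the hub that is in that phase and has no opponent yet. Fill every vacancy with the hub given by its colour.
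6. If $h$ is odd, replace the ring flip of the first level by a Type-1 super-match with the two roles exchanged. Play the whole last level as Type-3, and every other non-flip as Type-1.

## 5 Example of Scheduling with Our Algorithm

For $n=28$ we have $h=5$ and $w=1$, and the ring pairs are $0,\dots,9$. In each entry the pair in role $+$ comes first. There are $8$ flips.

```
level   super-matches
  1     38   97   24   0a   1b   c6   d5
  E1    06   15   34   2a   9b   c7   d8
  2     98   07   25   1a   3b   c4   d6
  3     94*  08   17   26   35   da*  cb*
  4     09   36   45   a8   b7   2c   1d
  5     05*  19   28   a7   b6   3c   4d
  E2    18   37   46   a9   b0   5c   2d
  6     10   29   47   56   b8   3d   ac*
  7     16*  20   39   48   57   ba   cd
  8     21   30   58   67   4a   c9   bd*
  E3    31   40   69   5a   2b   c8   d7
  9     27*  59   68   3a   4b   c1   d0
 10     32   41   78   6a   5b   c0   d9     (Type-3)
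```

## 6 Proof of Results

### 6.1 The Upper Bound

**Theorem 6.1.** *$\Phi(n)\le\frac n4+1$ for every $n\ge12$ divisible by $4$.*

**Proof.** By Appendix A, it suffices to verify Algorithm 1.

*Meetings of ring pairs.* The cells of base level $t$ are the two-element orbits of the reflection $x\mapsto t+h-x$ of $\mathbb Z_{2h}$. Its fixed points, if any, play the ring flip. Exchanging their roles turns $Z_t$ into $Z_{t+1}$, and $Z_{t+1}=Z_t$ if there is no flip.

Any two ring pairs are exchanged by exactly one of the $2h$ reflections, so they form exactly one cell. For $x$ and $\bar x$ this cell is diagonal, and these two pairs also meet in exactly one ring flip. Step 2 deletes all $h$ diagonal cells and only moves other cells. Hence any two ring pairs meet once.

*The extra levels.* By Table 1, the sets $P_j$ are disjoint, and $P_j$ consists of $h-2$ non-diagonal cells of $I_j\times I_j$ with distinct rows and distinct columns. Since $I_j=Z_{t_j}$, level $E_j$ respects the current roles and has two vacancies in each role.

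In the three columns of Table 1, the triple $(t_1,t_2,t_3)$ equals
$$(w+1,\,3w+3,\,5w+4),\qquad(w+2,\,3w+2,\,5w+3),\qquad(w+1,\,3w+1,\,5w+2).$$
For the stated ranges of $w$, it follows that all four hubs are in phase $j$ during $E_j$. Also, the first and last levels are the base levels $1$ and $2h$.

*The hubs in the base levels.* Each hub flip joins one of $a,b$ to one of $c,d$ in the same phase. The super-matches $ab$ and $cd$ join hubs in consecutive phases. So all six meetings of hubs join opposite roles.

Listing the levels of the strips and of the diagonal cells gives Table 2. Levels not listed contain no cell of $Q_j$.

**Table 2.**

| $h$ | $j$ | Levels with two cells of $Q_j$ | Levels with one cell of $Q_j$ (free hubs in phase $j$) |
|---|---|---|---|
| $3w+2$ | 1 | $[1,2w]$ | none |
| | 2 | $[2w+2,4w+1]$ | $4w+2$ $(b,d)$ |
| | 3 | $[4w+5,2h]$ | $4w+4$ $(a,c)$ |
| $3w+1$ | 1 | $[1,2w-1]$ | $2w$ $(b,d)$ |
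| | 2 | $[2w+3,4w+1]$ | $2w+2$ $(a,c)$; $4w+2$ $(b,c)$ |
| | 3 | $[4w+4,2h]$ | $4w+3$ $(a,d)$ |
| $3w$ | 1 | $[1,2w-2]$ | $2w-1$ $(b,d)$; $2w$ $(b,d)$ |
| | 2 | $[2w+3,4w]$ | $2w$ $(a,c)$; $2w+2$ $(a,c)$ |
| | 3 | $[4w+2,2h]$ | none |

Here a hub is *free* if it is not playing another hub. Comparison with the last five rows of Table 1 shows the following.

- In a level with two cells of $Q_j$, all four hubs are free and in phase $j$.
- In a level with one cell of $Q_j$, exactly the two listed hubs are free and in phase $j$.
- In any other base level, no free hub is in phase $j$.

Therefore a colouring as in Step 5 gives every free hub exactly one opponent, and that opponent has the opposite role.

*Degrees of the ring pairs.* Put $S_{j+3}=S_j+h$, with indices modulo $6$. These six arcs partition the ring, and $I_j=S_{j-1}\cup S_j\cup S_{j+1}$.

Each member of $I_j$ has one vacancy of phase $j$ in role $+$, coming either from its cell in $P_j$ or from $E_j$. Each member of $S_j$ has a second one, from its diagonal cell. So these vacancies form the multiset
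$$V_j=S_{j-1}+2S_j+S_{j+1}.$$
In the same way, the vacancies of phase $j$ in role $-$ form $V_{j+3}$. The graph $G_{ab}$ receives $V_1,V_3,V_5$, and $G_{cd}$ receives $V_2,V_4,V_6$. Thus every ring pair has degree two in each graph. A proper colouring makes it meet each hub exactly once.

*Existence of the colouring.* Slots have degree at most two. Apart from isolated slots, each graph therefore consists of even cycles and of paths whose two ends are slots. Such a path has even length, so it can be coloured exactly when different hubs are prescribed at its ends.

If $h=3w+2$, each graph has only two slots of degree one. Different hubs are prescribed at them, so the colouring exists.

In the other two cases each graph has four slots of degree one, two for each hub. It suffices to exhibit one path with different prescribed hubs, since the other path then has this property too. Write $[t]$ for the non-isolated slot of base level $t$, with the phase as a subscript if needed. Recall that $G_{ab}$ uses rows in phases 1 and 3 and barred columns in phase 2, while $G_{cd}$ does the opposite.

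Let $h=3w+1$. Within $I_2$, the set $P_2$ misses the rows $1,\,2w+1$ and the columns $w+1,\,3w+1$. The paths are
$$G_{ab}:\quad[2w+2],\ \ \overline{w+1},\ \ E_2,\ \ \overline{3w+1}=0,\ \ [2w-1],\ \ w,\ \ [2w];$$
$$G_{cd}:\quad[4w+2],\ \ 2w+1,\ \ E_2,\ \ 1=\overline{3w+2},\ \ [4w+3].$$

Let $h=3w$. Then $P_1$ misses the columns $w,\,2w$, and both $P_2$ and $P_3$ miss the columns $2w,\,2w+1$. The paths are
$$\begin{aligned}G_{ab}:\quad&[2w+2],\ \ \overline{w+1},\ \ [2w+5],\ \ \bar2=3w+2,\ \ [4w+3],\ \ 2w+1,\ \ [4w+2],\ \ w+1,\ \ [3],\\
&1,\ \ [2],\ \ 1-w=\overline{2w+1},\ \ E_2,\ \ \overline{2w},\ \ [4w],\ \ \overline{3w}=0,\ \ [1],\ \ w,\ \ [2w]_1;\end{aligned}$$
$$G_{cd}:\quad[2w]_2,\ \ 1=\overline{3w+1},\ \ [4w+2],\ \ \overline{2w+1},\ \ E_3,\ \ \overline{2w},\ \ E_1,\ \ \bar w,\ \ [2w]_1.$$
By Table 2, each of these four paths leads from a slot of $a$ to a slot of $b$, or from a slot of $c$ to a slot of $d$.

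*Counting the flips.* After Step 5 there are $2h+3=T$ levels, and any two pairs meet exactly once. Roles change exactly after the $h$ ring flips and the four hub flips.

Step 6 saves one ring flip. If $h$ is odd, it removes the flip in the first level and leaves all later roles unchanged. If $h$ is even, the flip in the last level becomes a Type-3 super-match. By Lemma 2.3 the schedule is feasible, and it has $h+3=\frac n4+1$ flips. ∎

### 6.2 The Lower Bounds

Fix any super-match schedule and number its levels $1,\dots,T$. We call an integer $t$ a *time*; it stands for the level congruent to $t$ modulo $T$. For $1\le t\le T$, the *sign* $s_v(t)$ of a pair $v$ is its role in level $t$. Extend this by $s_v(t+T)=-s_v(t)$. Two pairs that meet at time $t$ have opposite signs at $t$.

Give each regular pair $v$ a *position* $\pi(v)$ modulo $2T$, as follows.

- A simple pair that flips in level $t$ has position $t$ if it starts in role $+$, and position $t+T$ otherwise.
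- A still pair in role $-$ may be given position $0$ or $1$.
- A still pair in role $+$ may be given position $T$ or $T+1$.

By Lemma 2.3, for every such choice,
$$s_v(t)=+\ \text{ for }\pi(v)-T<t<\pi(v),\qquad s_v(t)=-\ \text{ for }\pi(v)<t<\pi(v)+T.\tag2$$
This has the following consequence.

**(M)** *If distinct regular pairs $u,v$ satisfy $\pi(u)\le\pi(v)<\pi(u)+T$, they meet at a time $t\in[\pi(u),\pi(v)]$. Moreover, $t\ne\pi(u)$ if $u$ is simple, and $t\ne\pi(v)$ if $v$ is simple.*

Indeed, the times $\pi(u),\dots,\pi(u)+T-1$ cover all levels, and at those after $\pi(v)$ both signs are $-$. If $t$ were the position of a simple one of the two pairs, their super-match would be a flip. Both would then be simple with positions differing by $T$, contrary to the assumption.

**Lemma 6.2.** *The positions can be chosen at pairwise cyclic distance at least $2$.*

**Proof.** For two simple pairs this follows from (M). Two still pairs are at distance at least $T-1$.

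Let $v$ be a still pair in role $-$; role $+$ is the same after a shift by $T$. No simple pair has position $0$ or $1$, since giving $v$ the same position would contradict (M).

Suppose there are simple pairs $u$ at $-1$ and $u'$ at $2$. Applying (M) with each choice of $\pi(v)$ shows that $v$ meets $u$ at time $0$ and meets $u'$ at time $1$. But $u$ and $u'$ must also meet at time $0$ or $1$, which is impossible. So we may take $\pi(v)=0$ if position $-1$ is empty, and $\pi(v)=1$ otherwise. ∎

Fix such positions from now on.

**Theorem 6.3.** *$\Phi(n)\ge\frac n4$ for every $n\ge12$ divisible by $4$.*

**Proof.** By Lemma 6.2 there are at most $T=m-1$ regular pairs, so some pair is exceptional. Then (1) gives $2F\ge m-1$, and $m$ is even. ∎

Now suppose that $F=m/2$ and $m\ge10$. We first determine how the positions are arranged.

By (1), the number $e$ of exceptional pairs is at most $2$, and they take part in at most four flips. So at least $m/2-4$ flips join two simple pairs. Call these flips *clean*. The two positions in a clean flip differ by $T$, and hence have different parities.

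The $m-e$ gaps between cyclically consecutive positions are all at least $2$, and their sum is $2m-2$. Both parities occur, so at least two gaps are odd. This forces $e=2$, with two gaps equal to $3$ and all other gaps equal to $2$.

Consequently, the even positions form an arc in the cycle of the $T$ even residues. The odd positions, shifted by $T$, form another arc in that cycle. The two arcs have total size $T-1$, so they do not cover the cycle, and their intersection is a single arc
$$x_0,\ x_0+2,\ \dots,\ x_0+2(K-1).$$
For each $x$ in this list, call the two pairs at positions $x$ and $x+T$ a *rung*. Every clean flip is played by a rung. Therefore
$$m/2-4\le K\le m/2-1.\tag3$$

The next lemma shows that the two exceptional pairs cannot keep their signs through certain windows of time.

**Lemma 6.4.** *Suppose $F=m/2$ and $m\ge10$. Take $k\ge m/4$ consecutive rungs, with even positions $\tau-k+1,\ \tau-k+3,\dots,\ \tau+k-1$. Put $\rho=m/2-k$ and $J=[\tau-\rho+1,\tau+\rho-1]$. Choose any sign $\varepsilon_v$ for each of the two exceptional pairs $v$. Let $\mu$ count the $(v,t)$ with $v$ exceptional, $t\in J$ and $s_v(t)\ne\varepsilon_v$. Then $\mu\ge\rho-6$.*

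**Proof.** Let $C$ be the set of the $2k$ pairs in these rungs, and let $R$ be the set of the other $2\rho$ pairs. Let $\varphi$ be the number of these rungs that do not play a clean flip. Note that $1\le\rho\le k$ and that the times in $J$ stand for distinct levels. We bound from both sides the number $N$ of super-matches played inside $R$ during $J$.

*Lower bound on $N$.* Let $C_0$ consist of the $k$ members of $C$ with even positions. Let $g_i$ be the number of super-matches inside $C_0$ at time $\tau+i$. By (M),
$$\sum_{|i|<k}g_i=\binom k2.$$

At time $\tau+i$, the members of $C_0$ with smaller positions have sign $-$, and those with larger positions have sign $+$. The smaller of these two groups has size
$$c_i=\Bigl\lfloor\frac{k-|i|}2\Bigr\rfloor,\qquad\text{and}\qquad\sum_{|i|<k}c_i=\binom k2.$$
By (M), a member with position exactly $\tau+i$ can play inside $C_0$ at that time only if it is still. The set $C_0$ has at most one still member, because $2k-2<T-1$. Hence $g_i\le c_i$ for all $i$, except that $g_i=c_i+1$ may hold for one $i$. Since the two sums are equal,
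$$\sum_{|i|<\rho}g_i\ \ge\ \sum_{|i|<\rho}c_i-1.$$
The same bound holds for $C\setminus C_0$, whose positions are shifted by $T$.

When $k-|i|$ is odd, one of the chosen rungs has position $\tau+i$. With at most $\varphi$ exceptions, it plays its clean flip at that time. So at least
$$\sum_{|i|<\rho}(k-|i|)-2-\varphi$$
super-matches are played inside $C$ during $J$.

In every level, the number of super-matches inside $R$ minus the number inside $C$ equals $(|R|-|C|)/2=\rho-k$. Therefore
$$N\ge\sum_{|i|<\rho}(\rho-|i|)-2-\varphi=\rho^2-2-\varphi.\tag4$$

*Upper bound on $N$.* By Lemma 6.2, no regular member of $R$ has its position in $[\tau-k+1,\tau+k-1]$ or in the shift of this interval by $T$. By (2), each regular member of $R$ thus has a constant sign on $J$. Label it with that sign, and label each exceptional pair $v$ with $\varepsilon_v$.

At most $\mu$ super-matches during $J$ join members of $R$ with equal labels. In the whole tournament, at most $\rho^2$ super-matches join members of $R$ with opposite labels. The latter include all clean flips outside $C$. There are at least
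$$(m/2-4)-(k-\varphi)=\rho-4+\varphi$$
such flips, and none is played during $J$. Hence
$$N\le\mu+\rho^2-(\rho-4+\varphi).\tag5$$
Comparing (4) and (5) gives $\mu\ge\rho-6$. ∎

**Theorem 6.5.** *$\Phi(n)=\frac n4+1$ for every $n\ge1784$ divisible by $4$.*

**Proof.** By Theorems 6.1 and 6.3, we only need to exclude $F=m/2$ for $m\ge892$.

Call a time $t$ a *change* if $s_v(t)\ne s_v(t+1)$ for some exceptional pair $v$. By Lemma 2.3, at a change either an exceptional pair plays a flip or $t\equiv0\pmod T$. So the changes lie in at most five residue classes modulo $T$. We shall find six.

Put $\alpha=x_0+m/2-2$ and $\beta=x_0+2K-m/2$. By (3), $\alpha-6\le\beta\le\alpha$. Let $4\le\rho\le m/4$ and $k=m/2-\rho$, so that $m/4\le k\le K$. For the first $k$ rungs, the window of Lemma 6.4 is $[\alpha-2\rho+2,\ \alpha]$. For the last $k$ rungs, it is $[\beta,\ \beta+2\rho-2]$.

Take $\delta\in\{3,24,108\}$ and $\rho=2\delta+7$. Then $\rho\le223\le m/4$. Suppose there is no change in $[\alpha-4\delta-12,\ \alpha-\delta)$. Then both exceptional pairs have constant signs on the first window, apart from its last $\delta$ times. Choosing these signs as the $\varepsilon_v$ gives $\mu\le2\delta<\rho-6$, contradicting Lemma 6.4. In the same way, the second window gives a change in $[\beta+\delta,\ \beta+4\delta+12)$.

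So there is a change in each of
$$[\alpha-444,\alpha-108),\quad[\alpha-108,\alpha-24),\quad[\alpha-24,\alpha-3),$$
$$[\beta+3,\beta+24),\quad[\beta+24,\beta+108),\quad[\beta+108,\beta+444).$$
These intervals are disjoint and lie within $888<T$ consecutive times. The six changes are therefore distinct modulo $T$, a contradiction. ∎

### 6.3 The Approximation Factor

**Theorem 6.6.** *For metric distances and $n\ge12$ divisible by $4$, one can find in polynomial time a TTP-2 schedule of length at most $\bigl(1+\frac2n+\frac8{n(n-2)}\bigr)LB$.*

**Proof.** Take the edges of a minimum perfect matching as the pairs, and use the schedule of Theorem 6.1. No tour spans two levels, so the excess over $LB$ is a sum over super-matches. Write $|uv|$ for a distance, and put $D(X,Y)=\sum_{i,j}|X_iY_j|$.

Type-1 has no excess. A flip has excess $D(X,Y)-2|Y_1Y_2|$. Type-3 has excess
$$|X_1Y_1|+2|X_1Y_2|+|X_2Y_1|-|X_1X_2|-2|Y_1Y_2|,$$
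which is at most $D(X,Y)$ because $|X_1Y_2|\le|X_1X_2|+|X_2Y_2|$.

Assign the pairs to their places in the schedule uniformly at random. For each super-match, the expected value of $D$ is
$$\frac{W-W_M}{\binom m2}\le\frac{4\,LB}{n(n-2)}.$$
With $F\le\frac n4+1$ flips and $\frac n4$ Type-3 super-matches, the expected excess is at most
$$\frac{4F+n}{n(n-2)}\,LB\ \le\ \Bigl(\frac2n+\frac8{n(n-2)}\Bigr)LB.\tag6$$
To derandomize, place the pairs one at a time without increasing the conditional expectation of the sum of these values of $D$. Each term of this expectation is an average of at most $m^2$ known numbers. ∎

## 7 Conclusion

For $n\ge12$ divisible by $4$, the minimum number of flips in a super-match schedule is now known to within one, and it is known exactly for $n\ge1784$. The schedules of [2] have the fewest possible flips for $n=12$ and $n=16$, and their flip counts can be lowered from $n=20$ onward. By Theorem 6.3, saving further flips cannot bring the estimate (6) below $\frac2{n-2}LB$. Our lower bounds concern schedules of the form in Definition 2.2 and do not limit other kinds of TTP-2 schedules.

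## 8 Scope of Future Work

For $24\le n\le1780$ we have not decided whether $\Phi(n)$ equals $\frac n4$ or $\frac n4+1$. The constants in Theorem 6.5 were not optimized. The rigid arrangement of positions in Section 6.2 may make a computer search for the true threshold practical. It would also be interesting to find the minimum number of flips when the additional block of [10] is allowed.

## Appendix A: More Examples of Schedule

In every schedule below, roles change exactly after the starred super-matches, so Lemma 2.3 applies.

### A.1 Schedules for $n=12,16,20$

Pairs are digits, role $+$ comes first, and bars separate the levels. The first two schedules are from [2]. The three schedules have $3$, $4$ and $5$ flips, which is optimal by Theorem 6.3.

```
n=12: 12 34 56 | 14 36* 52 | 13 62* 54 | 16* 24 53 | 64 23 51

n=16: 12 34 56 78 | 14 36 58 72 | 16 38 52 74 | 18 32* 54 76* |
      13 57 28 64 | 17 53* 24 68* | 15 37 26 84

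n=20: 24 86 37 95 10 | 34 87 15 96 20  | 17 25 36 94* 80* |
      18 35 47 29 06 | 16 28 45 39 07  | 27 38 46 19* 05* |
      21 56 48 97 30 | 31 57 26* 98 40 | 41 32 58 67 90
```

### A.2 Schedules for $n=24,32$

Let $r=5$ for $n=24$ and $r=7$ for $n=32$. The pairs are $u_1,\dots,u_r$, $v_1,\dots,v_r$, $a$ and $b$. The $u_i$ and $b$ start in role $+$, and the others in role $-$. The levels are numbered $0,\dots,2r$.

For $i<j$, the super-matches $u_iu_j$ and $v_iv_j$ are played in level $i+j-1$. The tables give all other super-matches. An entry $ij$ means $u_iv_j$, and the columns $a$ and $b$ give the opponents of these two pairs. There are $7$ and $9$ flips, respectively.

```
n=24                              n=32
level  u-v            a    b      level  u-v                  a    b
  0    15 24 32 41    u5   v3       0    17 26 35 43 61 72    u5   v4
  1    11* 23 44 52   u3   v5       1    11* 36 47 55 63 74   u2   v2
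  2    35 53          u4   v4       2    37 56 64 73          u4   v5
  3    45 54          u2*  v2*      3    22* 46 54 65         u7   v7
  4    -              v5   u5       4    57 75                u6   v6
  5    33*            b    a        5    67 76                u3*  v3*
  6    -              u1   v1       6    -                    v7   u7
  7    12 21          v4*  u4*      7    44*                  b    a
  8    13 31          v2   u2       8    -                    u1   v1
  9    55* 43 22 14   v1   u3       9    12 21                v5*  u5*
 10    51 42 34 25    v3   u1      10    13 31                v2   u2
                                   11    66* 42 34 23         v1   u1
                                   12    51 32 24 15          v3   u4
                                   13    77* 52 41 33 25 14   v6   u6
                                   14    71 62 53 45 27 16    v4   u3
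```
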